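# Multi-row relaxations of box-constrained quadratic programs that keep the fixed charge variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Lin and Vandenbussche determined the convex hull of one row of the optimality conditions of a box-constrained quadratic program with fixed charges, after dropping the binary variables. We keep all the binary variables and allow any fixed number of rows. For each fixed $\epsilon>0$, we construct in polynomial time a linear extended formulation that does not depend on the objective. Its projection onto the continuous variables is exact. It implies every valid inequality of the mixed integer hull, once the coefficients of the binary variables are enlarged by a factor $1+\epsilon$ and a fraction $\epsilon$ of the depth of the cut is given up. Without the first tolerance, closing a constant fraction of the gap can require superpolynomial size, even for one row.

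**Keywords** Quadratic programming · Fixed charges · Complementarity · Extended formulations

## 1 Introduction

This paper concerns linear relaxations of the problem

$$\max\ \tfrac12x^TQx+c^Tx-f^T\delta\quad\text{subject to}\quad 0\le x\le\delta,\ \ \delta\in\{0,1\}^n. \tag{FCQP}$$

The data are integral, and $Q$ is symmetric and possibly indefinite.

Giannessi and Tomasin [10] used first order conditions to turn a bounded quadratic program into a linear program with complementarity constraints. For box constraints, Vandenbussche and Nemhauser [19] described the convex hull of one row of this program. Lin and Vandenbussche [13] carried both steps over to FCQP and found the four classes of nontrivial facets of its one-row relaxation. Their relaxation does not contain $\delta$. They asked for inequalities that reflect integrality and complementarity together, and for an extension to general constraints. Our results are as follows.

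- For any fixed number of rows and any fixed accuracy, one linear program of polynomial size approximates every valid inequality of the relaxation that contains all $n$ binary variables. The coefficients of the continuous variables are arbitrary and are left unchanged (Theorem 1).
- The same holds with a fixed number of general constraints, provided bounds on their multipliers are given (Theorem 3).
- The tolerance on the coefficients of the binary variables cannot be removed. In particular, the mixed integer hull of one row need not have an exact linear formulation of polynomial size (Theorem 4).

Fixed charges have been studied through flow cover inequalities [16], through inequalities in the space of products $x_ix_j$ [6], and, for convex objectives, through coordinate optimality conditions [22]. The guarantees closest to ours come from work on knapsack sets. Bienstock [3] gave approximate formulations for one packing constraint, and Pritchard [17] did so for a fixed number of them. The formulations for covering and fixed charge sets in [4,17] depend on the objective. Bazzi et al. [2] removed this dependence for one covering constraint, with quasi-polynomial size and gap $2+\epsilon$. Here we must handle several equations at once, with coefficients of both signs in the equations and in the objective.

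For a single known objective, one could enumerate the most expensive open variables, in the manner of Frieze and Clarke [9]. The difficulty is to serve all objectives with one formulation. We use a lifting of Sherali–Adams type [18] whose variables stand for Boolean functions of the original variables, as in [5,8]. The use of the Karchmer–Wigderson argument [11] in such formulations comes from [2,8] and the earlier work cited there. We add two ingredients: a geometric choice of reference point (Lemma 7), and a proof that a randomized search for a first difference remains valid for fractional solutions of the lifting (Lemmas 9 and 10).

Section 2 recalls the reformulation, and Sect. 3 states the results. Sections 4–6 treat systems of equations in binary variables. Section 7 derives the main theorem from that case, and Sect. 8 proves the lower bound.

## 2 Reformulation

Let $N=\{1,\dots,n\}$ and let $e$ be the vector of ones. By [13, Sects. 2 and 3], FCQP is equivalent to maximizing $\frac12c^Tx+\frac12e^Ty^1-f^T\delta$ subject to $0\le x\le\delta$, $\delta\in\{0,1\}^n$ and, for each $i\in N$,

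$$\begin{gathered}y_i^0+y_i^1-z_i-\sum_{j\in N}q_{ij}x_j=c_i,\qquad y_i^0,y_i^1,z_i\ge0,\\ y_i^1(1-x_i)=y_i^0x_i=z_ix_i=y_i^0z_i=0.\end{gathered}\tag{1}$$

The second line says that one of four cases occurs:

$$y_i^0=y_i^1=z_i=0;\qquad x_i=y_i^0=y_i^1=0;\qquad x_i=y_i^1=z_i=0;\qquad x_i=1,\ y_i^0=z_i=0.\tag{2}$$

In each case the multipliers are at most $U_i=1+|c_i|+\sum_j|q_{ij}|$.

## 3 Multi-row relaxation

Fix $I\subseteq N$ with $|I|=k\ge1$. Write $w$ for the vector consisting of $x$ and the multipliers indexed by $I$. Let $R_I$ be the set of $w$ with $0\le x\le e$ that satisfy (1) for all $i\in I$. Define

$$\begin{aligned}H&=\operatorname{conv}\{(w,\delta): w\in R_I,\ x\le\delta,\ \delta\in\{0,1\}^n\},\\ L&=\{(w,\delta): w\in\operatorname{conv}(R_I),\ x\le\delta\le e\}.\end{aligned}\tag{3}$$

For $I=\{i\}$, the polytope $\operatorname{conv}(R_I)$ is the one characterized in [13, Theorems 2–5]. Thus $L$ is what those theorems yield, while $H$ is the mixed integer hull.

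Let $\beta_H$ and $\beta_L$ be the minima of $\alpha^Tw+\gamma^T\delta$ over $H$ and $L$. We call $\beta_H-\beta_L$ the *depth* of the cut $\alpha^Tw+\gamma^T\delta\ge\beta_H$. Raising any $\delta_j$ to one preserves membership in $H$. Hence $H$ is described by $\delta\le e$ and the cuts with $\gamma\ge0$.

An *extended formulation* of a polytope is a linear system that projects onto it. Throughout, $1/\epsilon$ is an integer greater than one.

**Theorem 1** *Let $\ell$ be the encoding length of the $k$ rows indexed by $I$. In time $\ell^{2^{O(k)}\epsilon^{-4}}$ one can construct an extended formulation of a polytope $P$ with $H\subseteq P\subseteq L$ such that, for every $\alpha$ and every $\gamma\ge0$,*

$$\alpha^Tw+(1+\epsilon)\gamma^T\delta\ \ge\ \beta_H-\epsilon(\beta_H-\beta_L)\qquad\forall(w,\delta)\in P.\tag{4}$$

The projection of $P$ onto $w$ is exactly $\operatorname{conv}(R_I)$, so $P$ satisfies all the inequalities of [13] for these rows. That property alone could be obtained by disjunctive programming [1]. The substance of the theorem is (4). It has the following consequence, in which the error does not depend on $Q$ or $c$.

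**Corollary 2** *For every $(w,\delta)\in P$ there is a $\delta'$ with $(w,\delta')\in H$ and*

$$\sum_{j\in N}\max\{0,\ \delta_j'-(1+\epsilon)\delta_j\}\le k\epsilon .$$

We prove Theorem 1 in a more general form.

**Theorem 3** *Let $W=\{w\in[0,1]^{n'}:Mw=b\}$ be given by $k$ integral equations of encoding length $\ell$, and let $x$ denote the first $n$ coordinates of $w$. Let $R\neq\emptyset$ be a union of $\Phi$ faces of $W$, each specified by fixing some coordinates at $0$ or $1$. Define $H$ and $L$ by (3) with $R$ in place of $R_I$. Then the conclusion of Theorem 1 holds, with the time bound multiplied by a polynomial in $\Phi$.*

This covers FCQP with additional constraints of the kind considered in [13, Sect. 2]. Such a constraint has the form $a^Tx\le b_0+\bar b\delta_0$, where $\bar b>0$ and $\delta_0$ is a new binary variable. It has multipliers $\mu^0,\mu^1$, one for each right hand side. Write it as

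$$a^Tx+s-\bar bx_0=b_0,\qquad s\ge0,\qquad 0\le x_0\le\delta_0.$$

Complementarity is expressed by three faces: $\mu^0=\mu^1=0$; or $\mu^1=s=x_0=0$; or $\mu^0=s=0$ and $x_0=1$. If finite bounds on $\mu^0,\mu^1$ are supplied, all variables can be scaled to $[0,1]$. Then $k$ rows and $k'$ such constraints give $k+k'$ equations and $4^k3^{k'}$ faces.

The factor $1+\epsilon$ in (4) cannot be replaced by one.

**Theorem 4** *For every $\tau\in(0,1)$ there is a $\sigma>0$ with the following property. For infinitely many $n$ there is a single row, with coefficients of $O(n)$ bits, such that any polytope $P$ with $H\subseteq P\subseteq L$ and*

$$\min_P\,(\alpha^Tw+\gamma^T\delta)\ge\beta_L+\tau(\beta_H-\beta_L)\qquad\forall\alpha,\ \forall\gamma\ge0$$

*needs at least $2^{n^\sigma}$ inequalities in every extended formulation.*

The proofs are given in the later sections. We first show one family of cuts to which Theorem 1 applies.

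*Example 1* Let $I=\{1\}$, $q_{11}=0$, and $q_{1j}>0$ for $j\ne1$. Suppose $S\subseteq N\setminus\{1\}$ satisfies $c_1+\sum_{j\notin S}q_{1j}<0$. If $\delta_j=0$ for all $j\in S$, then $z_1>0$ and hence $x_1=0$. So $x_1\le\sum_{j\in S}\delta_j$ is valid for $H$, by integrality and complementarity together. For this cut $\beta_H\geq0$ and $\beta_L\ge-1$. Therefore $P$ satisfies

$$x_1\le\epsilon+(1+\epsilon)\sum_{j\in S}\delta_j$$

for all such sets $S$ at once. In contrast, if $c_1=-1$, then $L$ contains the point with $x=\delta=(1,1/q_{12},0,\dots,0)$ and zero multipliers. It violates the cut for $S=N\setminus\{1\}$ by $1-1/q_{12}$.

## 4 Basic results

In Sects. 4–6 we work with a nonempty polytope

$$F=\{x\in[0,1]^n:Mx=b\},\qquad M\in\mathbb Z^{k\times n},\quad b\in\mathbb Z^k.$$

Its encoding length is at most $\ell$, where we take $\ell>\max\{n,k,16\}$. For $a\in\mathbb R^n$ and $\gamma\in\mathbb R^n_+$, put

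$$\beta_0=\min_{x\in F}a^Tx,\qquad \beta_1=\min_{x\in F}\Big(a^Tx+\sum_{j:\,0<x_j<1}\gamma_j\Big).$$

Our goal is the following statement.

**Proposition 5** *In time $\ell^{2^{O(k)}\epsilon^{-4}}$ one can construct an extended formulation of a polytope $F_\epsilon$ with $F\cap\{0,1\}^n\subseteq F_\epsilon\subseteq F$ such that*

$$a^T\bar x+\epsilon\gamma^T\bar x\ge(1-\epsilon)\beta_1+\epsilon\beta_0$$

*for all $\bar x\in F_\epsilon$, all $a$ and all $\gamma\ge0$.*

The objects in the rest of this section are used to analyze $F_\epsilon$. Of these, only the constants $\theta$ and $\kappa$ enter its construction.

Fix $a$ and $\gamma$, and let $g=\beta_1-\beta_0$. If $g=0$, the required inequality holds on all of $F$, so assume $g>0$. Linear programming duality gives reduced costs $\pi_j\ge0$ and a vector $x^\circ\in\{0,1\}^n$ such that

$$a^Tx=\beta_0+\pi(x)\quad\forall x\in F,\qquad\text{where }\ \pi(x)=\sum_j\pi_j|x_j-x_j^\circ|.$$

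The function $\pi$ is affine on the unit cube, and

$$\pi(x)+\sum_{j:\,0<x_j<1}\gamma_j\ge g\qquad\forall x\in F.\tag{5}$$

Set

$$\theta=\frac{\epsilon}{8k},\qquad\kappa=\frac{\theta}{k+1},\qquad g'=\Big(1-\frac\epsilon2\Big)g,\qquad X_0=\{x\in[0,1]^n:\pi(x)\le g'\}.$$

The equations are not imposed on $X_0$, so $x^\circ\in X_0$. Call an index $j$ *heavy* if $\gamma_j>\theta g$, and *light* otherwise. For points $x,x'$ of the cube and a nonempty compact subset $X$ of it, define

$$D(x,x')=\Big\{\sum_{j\text{ light}}t_j(x_j-x_j')M_j:\ |t_j|\le1\Big\},\qquad D(X)=\operatorname{conv}\bigcup_{x,x'\in X}D(x,x'),$$

where $M_j$ is column $j$ of $M$. These subsets of $\mathbb R^k$ are compact, convex and symmetric about the origin.

Fix a set $J$ of heavy indices, with incidence vector $\chi^J$. A set $C\subseteq\mathbb R^k$ *covers* $x$ if

- $Mx-b\in C$, and
- $M_j\in C$ for every heavy $j$ with $x_j\ne\chi_j^J$.

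If $C$ is closed and convex, the points that it covers form a closed convex set.

**Lemma 6** *There is no nonempty compact convex set $X\subseteq X_0$ all of whose points are covered by $\kappa D(X)$.*

*Proof* Suppose $X$ is such a set, and let $r\le k$ be the dimension of $D(X)$. From the compact set $\bigcup_{x,x'\in X}D(x,x')$, choose a basis $\zeta^1,\dots,\zeta^r$ of its span with largest absolute determinant (Auerbach's choice). By Cramer's rule and convexity, every vector of $D(X)$ has coordinates in $[-1,1]$ in this basis.

For each $l$ there are $u^l,v^l\in X$ and a vector $d^l$, supported on the light indices, with $\zeta^l=Md^l$ and $|d_j^l|\le|u_j^l-v_j^l|$. Note that

$$\sum_j\pi_j|d_j^l|\le\pi(u^l)+\pi(v^l)\le2g.\tag{6}$$

Let $x^0=\frac1{2r}\sum_l(u^l+v^l)\in X$. If $r=0$, let $x^0$ be any point of $X$. We modify $x^0$ in three steps.

First consider the heavy indices with $M_j\in\kappa D(X)$. All other heavy coordinates of $x^0$ are binary, because $x^0$ is covered. Minimize $\pi$ over the coordinates under consideration, keeping $Mx$ and the remaining coordinates fixed. An optimal vertex has at most $k$ of them fractional. Round each of these to $x_j^\circ$. The resulting point $x^1$ is binary on all heavy indices, and

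$$\pi(x^1)\le g',\qquad b-Mx^1\in(k+1)\kappa D(X)=\theta D(X).$$

Second, write $b-Mx^1=\sum_l\tau_l\zeta^l$ with $|\tau_l|\le\theta$, and put $x^2=x^1+\sum_l\tau_ld^l$. If $r\geq1$, then on the light indices $x^2$ is the average of the vectors $\frac12(u^l+v^l)+r\tau_ld^l$. These lie in the cube because $r\theta\le\frac12$. Hence $x^2\in F$, which is also clear if $r=0$. By (6), $\pi(x^2)\le g'+2k\theta g$.

Third, minimize $\pi$ over the points of $F$ that agree with $x^2$ on the heavy indices. An optimal vertex has at most $k$ fractional coordinates, all light. Now (5) gives

$$g\le g'+3k\theta g=(1-\epsilon/8)g,$$

a contradiction. □

**Lemma 7** *For every set $J$ of heavy indices there is a point $\hat x^J\in[0,1]^n$ with the following property. If $x\in[0,1]^n$ is covered by $\kappa D(x,\hat x^J)$, then $\pi(x)>g'$.*

*Proof* As long as $X_s\neq\emptyset$, let $X_{s+1}$ consist of the points of $X_s$ that are covered by $\kappa D(X_s)$. These sets are compact, convex and nested.

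Suppose none is empty, and let $X\ne\emptyset$ be their intersection. We claim that $\bigcap_sD(X_s)=D(X)$. By Carathéodory's theorem, a vector of $D(X_s)$ is represented by $k+1$ pairs of points of $X_s$, their coefficients $t_j$, and convex weights. For a vector lying in every $D(X_s)$, the sets of such representations are nonempty, compact and nested. They have a common member, which proves the claim. It follows that $\kappa D(X)$ covers every point of $X$, contrary to Lemma 6.

Let $X_r$ be the last nonempty set, and choose $\hat x^J\in X_r$. Suppose $x\in X_0$ is covered by $\kappa D(x,\hat x^J)$. Whenever $x\in X_s$ with $s\le r$, we have $D(x,\hat x^J)\subseteq D(X_s)$, and so $x\in X_{s+1}$. Induction gives $x\in X_{r+1}=\emptyset$, which is impossible. □

## 5 Locating a first difference

To use Lemma 7, we shall compare a solution with a rounding of $\hat x^J$ and locate the largest columns on which they differ. The formulation must permit this for every reference vector, although it has only polynomial size.

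### 5.1 Local expectations

A *wire* is a 0–1 variable. The *inputs* $T_1,\dots,T_n$ are wires. Every other wire is defined as a Boolean function of some earlier wires, called its arguments. Constants are allowed.

We shall list certain sets of wires, called *scopes*, including all singletons. A set of wires has *width* at most $r$ if it lies in a union of $r$ scopes. For an assignment $\rho$ of values to such a set, let $[\rho]$ be its indicator function. Here all wires are regarded as independent 0–1 variables.

A *local expectation of order $r$* is a linear functional $E$ on the span of the indicators of width at most $r$ such that

- $E(1)=1$ and $E[\rho]\ge0$ for all these $\rho$;
- $E[\rho]=0$ if $\rho$ assigns values to a wire and all its arguments in violation of the definition of that wire.

These are linear constraints on the values of $E$ at multilinear monomials. If there are $A$ scopes of at most $B$ wires each, the system has size $(A2^B)^{O(r)}$. Every binary input gives a solution, obtained by evaluating all wires. If $\rho$ has width at most $r'$ and $E[\rho]>0$, then *conditioning* on $\rho$, that is, passing to $E([\rho]\,\cdot\,)/E[\rho]$, gives a local expectation of order $r-r'$.

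A *procedure of width $r$* is a finite decision tree that tosses coins and reads wires, such that the wires read on any path have width at most $r$. Suppose a path reads the assignment $\rho$. Its probability is defined as $E[\rho]$ times the probability of its coin outcomes. These numbers are nonnegative and sum to one.

For fixed coins, the indicator of an event decided by a procedure is the sum of $[\rho]$ over its accepting paths. By linearity, the probability of the event does not depend on which procedure decides it. We may therefore read extra wires, or interchange two independent procedures, provided the total width does not exceed the order. The usual rules of probability apply to any events that one such procedure decides together.

### 5.2 The search

We use the following theorem of Feige et al. [7]. Suppose each question of the form "is $p\le j$?" is answered incorrectly with probability $1/3$, independently. Then an efficient strategy finds an unknown $p\in\{1,\dots,n_0\}$, with error probability at most $\eta_0$, from $O(\log(n_0/\eta_0))$ questions. The next lemma is the standard application to first differences [15], combined with Newman's sampling argument [14].

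**Lemma 8** *Let $n_0\ge2$ and $0<\eta_0<1/2$. In time $2^{O(n_0\log(n_0/\eta_0))}$ one can construct a family of $O(n_0/\eta_0^2)$ decision trees of depth $O(\log(n_0/\eta_0))$, each of which reads parities of a string $\xi\in\{0,1\}^{n_0}$ and returns a position. For each $\xi\ne0$, all but a fraction $\eta_0$ of the trees return the first nonzero position of $\xi$.*

*Proof* To decide whether the first nonzero position is at most $j$, answer yes with probability $1/3$. Otherwise answer yes exactly when a uniformly random subset of $\xi_1,\dots,\xi_j$ has odd sum. The answer is wrong with probability $1/3$ in both cases. Apply [7] with error $\eta_0/2$. Each of the $2^{O(n_0\log(n_0/\eta_0))}$ coin sequences defines a tree.

Sample $\lceil2n_0/\eta_0^2\rceil$ trees, with repetition. By Hoeffding's inequality, the expected number of strings on which more than a fraction $\eta_0$ fail is at most $2^{n_0}\exp(-n_0)<1$. The method of conditional expectations, which here only requires binomial tail probabilities, finds a good sample within the stated time. □

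Fix $0<\eta<1/2$ and an ordered list of distinct inputs, possibly empty. Put $\Lambda=\lceil\log_2\ell\rceil$ and $K=\lceil\sqrt\Lambda\rceil$. Let $d$ be the least integer with $K^d\ge\ell$, so that $d=O(\Lambda/\log\Lambda)$. Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge2d^2K/\eta$, and put $\eta_0=\eta/(2d)$.

Take the complete $K$-ary tree of height $d$, with leaves numbered from left to right. Label the first leaves with the listed inputs, in order. Label the remaining *dummy* leaves with the constant $0$. There is at least one dummy leaf.

We use polynomial hashing along this tree, in the manner of [21]. Given $\sigma\in\mathbb F^d$, a node $u$ at height $s$ with children $u(0),\dots,u(K-1)$ has label

$$\operatorname{lab}(u)=\sum_{i=0}^{K-1}\sigma_s^{\,i}\operatorname{lab}(u(i))\in\mathbb F .$$

For each $u$ and each $(\sigma_1,\dots,\sigma_s)$, the bits of this label are wires. Their arguments are the bits of the children's labels, which form a string of length at most $K\log_2|\mathbb F|$. Every parity of that string is also a wire. The bits of a node's label and of its children's labels form a scope.

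A *reference* $v\in\{0,1\}^n$ determines reference labels by the same rule, starting from $v_j$ at the leaf of $T_j$ and from $1$ at each dummy leaf. A node *differs* if its label is unequal to its reference label. Thus dummy leaves differ with probability one.

The *search* with reference $v$ chooses $\sigma$ uniformly and descends from the root. At each node, let $\xi$ be the sum modulo two of the children's string and its reference value. The search picks a fresh random tree from Lemma 8 and runs it on $\xi$, reading one parity wire per question. It then moves to the child that contains the returned position. Its output is a leaf $p$.

The set of wires read is determined by $\sigma$, the $d$ trees, and one path in each tree. We make every set arising from such a choice a scope. This family does not depend on $v$, and every search has width one. Altogether, one list requires

$$(\Lambda/\eta)^{O(d)}=\ell^{O(\log(1/\eta))}\ \text{ wires and scopes, with }\ O(\Lambda\log(1/\eta))\ \text{ wires per scope}.\tag{7}$$

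They can be constructed in time $\ell^{O(\log^2(1/\eta))}$.

**Lemma 9** *For every reference and every local expectation of order at least three,*

(a) $\Pr(p\text{ does not differ})\le\eta$;

(b) $\Pr(i\text{ differs and }p>i)\le\eta$ *for every fixed leaf $i$.*

*Proof* Let $u_0=i,u_1,\dots,u_d$ be the path from a leaf $i$ to the root, and let $A_s$ be the event that $u_s$ differs. The labels of the children of $u_s$ can be read before $\sigma_s$ is chosen. If $A_{s-1}$ holds, the difference at $u_s$ is a nonzero polynomial in $\sigma_s$ of degree less than $K$. Hence $\Pr(A_{s-1}\setminus A_s)\le K/|\mathbb F|$. The inequality

$$\Pr(A_0\setminus A_s)\le\Pr(A_0\setminus A_{s-1})+\Pr(A_{s-1}\setminus A_s)$$

involves only two scopes. It yields

$$\Pr(A_0\setminus A_s)\le dK/|\mathbb F|\le\eta_0\qquad(0\le s\le d).\tag{8}$$

Let $B_s$ be the event that $\xi\ne0$ at the node visited at height $s$, but the search does not move to its first differing child. Read the children's labels before the decision tree is picked. With probability one, the parity wires read afterwards agree with these labels. Lemma 8 therefore gives $\Pr(B_s)\le\eta_0$.

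If $p>i$, then for exactly one $s$ the search reaches $u_s$ and moves to a child to the right of $u_{s-1}$. If $i$ also differs, then $A_0\setminus A_{s-1}$ or $B_s$ occurs. For each $s$ this argument uses three scopes and gives the bound $2\eta_0$. Summing over $s$ proves (b).

For (a), apply (8) to a dummy leaf. The root fails to differ with probability at most $\eta_0$. If the node visited at height $s$ differs, then $\xi\ne0$ with probability one, so the next node differs unless $B_s$ occurs. Each step thus adds at most $\eta_0$ to the probability that the current node does not differ. The total is at most $(d+1)\eta_0\le\eta$. □

We say that the search *declares* $T_j=v_j$ for each input to the left of $p$. If $p$ is the leaf of an input $T_j$, it also declares $T_j=1-v_j$. Lemma 9(b) concerns a leaf fixed in advance. We need a bound for a leaf chosen after the search, and we obtain it by comparing two searches.

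**Lemma 10** *Suppose a procedure of width $r$ performs at most $\nu$ searches, with lists and references chosen adaptively. At the end it names at most one of the declarations made. For every local expectation of order at least $2r+4$, the probability that it names a false declaration is at most $4\nu\eta$.*

*Proof* It suffices to prove the bound $4\eta$ for the declarations of the $s$th search. Condition on the path up to the start of that search. This fixes its list and reference, and leaves order at least $r+4$.

Let $p$ be the output of that search, and let $i\le p$ be the leaf whose declaration is eventually named. Run an independent copy of the search, with output $p'$. If the named declaration is false, then one of the following occurs:

1. $p$ does not differ;
2. $p'$ does not differ;
3. $i$ differs and $p'>i$;
4. $p'$ differs and $p>p'$.

Indeed, if the first fails, then $i<p$ and $i$ differs. If the second and third also fail, then $p'$ differs and $p'\le i<p$.

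All four events can be decided together in width $r+4$. Lemma 9(a) bounds the first two by $\eta$ each. For the third, condition on the whole path of the procedure and apply Lemma 9(b) to the copy. The fourth depends only on the two searches and the leaf $p'$. We may therefore run the copy first, condition on its path, and apply Lemma 9(b) to the original search. □

## 6 Systems with $k$ equations

We now construct $F_\epsilon$. Set

$$t=\Big\lceil\frac1{\epsilon\theta}\Big\rceil,\qquad m=\Big\lceil\frac{2k4^k}{\kappa}\Big\rceil,\qquad\nu=tmk,\qquad\eta=\frac{\epsilon}{24\nu}.$$

### 6.1 Elimination

A *round* uses one reference $v$. It starts with the set $S=\{1,\dots,n\}$ of undeclared indices and performs $m$ *passes*. Each pass starts with a fresh copy of $M$ and carries out the following steps for $s=1,\dots,k$.

1. List the indices of $S$ that have a nonzero entry in the current row $s$, by decreasing absolute value, with ties broken by index.
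2. Search this list, and remove all declared indices from $S$.
3. If the output is an index $j$, call it a *pivot*. Let $h_s$ be the absolute value of its entry in row $s$. Subtract multiples of row $s$ from the later rows so that their entries in column $j$ vanish. If the output is a dummy leaf, put $h_s=0$.

Let $G$ be the invertible matrix of row operations of a pass. Associate with the pass the sets

$$\Pi=\{\zeta\in\mathbb R^k:|(G\zeta)_s|\le h_s\ \ \forall s\},\qquad Z=\sum_{j\text{ pivot of the pass}}[-1,1]\,M_j.$$

Write $\Pi_r$ and $Z_r$ for the sets of pass $r$.

**Lemma 11** *At the end of a round, $M_j\in\Pi_m$ for all $j\in S$, and*

$$\Pi_m\subseteq\frac\kappa2\,(Z_1+\dots+Z_m).$$

*Proof* Row $s$ does not change after step $s$, and every index that remains in $S$ has an entry of absolute value at most $h_s$ in it. Thus $M_j\in\Pi_r$ for every $j$ that survives pass $r$.

Next we show that $\Pi\subseteq2^kZ$ in each pass. In $GM$, the pivot column of step $s$ vanishes below row $s$. Its entry in row $s$ is $\pm h_s$, and its entry in an earlier row $s'$ is at most $h_{s'}$ in absolute value. In particular, all pivot columns vanish in rows without a pivot, and so does $G\zeta$ for $\zeta\in\Pi$. Back substitution expresses $G\zeta$ in the pivot columns, with coefficients satisfying $|\tau_s|\le1+\sum_{s'>s}|\tau_{s'}|$. Hence $|\tau_s|\le2^k$.

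For $r<m$, the pivots of pass $m$ survive pass $r$, so $Z_m\subseteq k\Pi_r$. It follows that $\Pi_m\subseteq k4^kZ_r$ for every $r\le m$. Adding these inclusions gives $m\Pi_m\subseteq k4^k\sum_rZ_r$, and the choice of $m$ completes the proof. □

### 6.2 The formulation

The *history* of a round is its sequence of outputs, with all dummy leaves identified. There are at most $(n+1)^{mk}$ histories. A history determines the lists, the final set $S$, and the data $G,h,\Pi=\Pi_m$ of the last pass, without regard to $v$. We include the wires and scopes of Sect. 5.2 for every list that can occur.

For each history, define

$$\operatorname{res}(T)=b-\sum_{j\notin S}M_jT_j,\qquad C_\mu=\{\zeta:|(G\zeta)_s-\mu_sh_s|\le h_s/2\ \ \forall s\},$$

where $\mu\in\{-n,\dots,n\}^k$. The union of the cells $C_\mu$ contains $n\Pi$, and $C_\mu-C_\mu=\Pi$. Introduce a *test wire* $\phi_\mu$ that indicates $\operatorname{res}(T)\in C_\mu$, and a test wire $\phi_*$ that indicates $\operatorname{res}(T)\notin n\Pi$.

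Iterated addition and comparison of integers have efficiently constructible circuits of fan-in two and logarithmic depth [20, Chap. 3]. We can therefore define each test wire by a circuit of depth $O(\log\ell)$ in the inputs $T_j$, $j\notin S$. All gates of these circuits are wires. For every path descending from a test wire, the wires on the path and their arguments form a scope.

Let $F_\epsilon$ be the set of vectors $(ET_1,\dots,ET_n)$, where $E$ is a local expectation of order $2\nu+6$ such that $\sum_jM_jET_j=b$ and, for every history,

$$E\phi_*=0,\tag{9}$$

$$\sum_{j\in S}M_jE([\rho]T_j)\in E[\rho]\cdot C_\mu .\tag{10}$$

Condition (10) is imposed for every $\mu$ and every assignment $\rho$ of width at most $2\nu+5$ that sets $\phi_\mu=1$. Each instance consists of $2k$ linear inequalities.

### 6.3 Proof of Proposition 5

Clearly $F_\epsilon\subseteq F$. A binary point $T\in F$ has $\operatorname{res}(T)=\sum_{j\in S}M_jT_j\in n\Pi$. It therefore satisfies (9) and (10), and belongs to $F_\epsilon$.

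By (7), there are $\ell^{O(mk+\log(1/\eta))}$ scopes, each with $O(\log\ell\,\log(1/\eta))$ wires. Since $mk\leq2^{O(k)}\epsilon^{-1}$ and $\nu\leq2^{O(k)}\epsilon^{-3}$, the size and the construction time are as claimed.

Now fix $a$, $\gamma$ and $\bar x\in F_\epsilon$, with a corresponding functional $E$. In the notation of Sect. 4, put

$$\psi_j(x_j)=\pi_j|x_j-x^\circ_j|+\epsilon\gamma_jx_j,\qquad\Psi(x)=\sum_j\psi_j(x_j).$$

Each $\psi_j$ is affine and nonnegative on $[0,1]$. We must prove that $\Psi(\bar x)\ge(1-\epsilon)g$.

Consider the following procedure, which starts with $J=\emptyset$. Let $v_j=\chi_j^J$ for heavy $j$, and let $v_j$ be a nearest integer to $\hat x_j^J$ for light $j$. Perform a round with reference $v$.

- If no pivot is heavy, stop with *type I*.
- Otherwise let $j$ be the first heavy pivot. If $j\notin J$, then $T_j=1$ has been declared. Add $j$ to $J$. Stop with *type II* if $|J|=t$, and otherwise repeat with the new set $J$.
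- If that pivot already belongs to $J$, stop with *type III*.

At most $\nu$ searches are performed. We shall extend this procedure in three separate ways, each of which names a declaration and has total width at most $\nu+1$. By Lemma 10, each extension names a false declaration with probability at most $4\nu\eta=\epsilon/6$.

For a path $\omega$ of positive probability, let $\bar x^\omega\in[0,1]^n$ be the conditional expectation of $T$. Then $\Psi(\bar x)=\sum_\omega\Pr(\omega)\Psi(\bar x^\omega)$.

*Conflicting declarations.* On a path of type III, both $T_j=1$ and $T_j=0$ have been declared. The first extension reads $T_j$ and names the false declaration. Hence type III has probability at most $\epsilon/6$.

*Declared coordinates.* On a path of type I, let $V$ be the complement of $S$, and let $v^*$ be the values declared on $V$ in the last round. On a path of type II, let $V=J$ and $v_j^*=1$ for $j\in J$. Put $Y=\sum_{j\in V}\psi_j(v_j^*)$.

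The second extension names the declaration $T_j=v_j^*$ with probability $\psi_j(v_j^*)/Y$, and names nothing if $Y=0$. Let $e_1(\omega)$ be the conditional probability that it names a false declaration. Then

$$\sum_{j\in V}\psi_j(\bar x_j^\omega)\ge Y(1-e_1(\omega))\ge\min(Y,g)-g\,e_1(\omega).\tag{11}$$

On a path of type II we have $Y\ge\epsilon\theta gt\ge g$. So in that case $\Psi(\bar x^\omega)\ge g-g\,e_1(\omega)$.

*Undeclared coordinates.* Let $\omega$ have type I. Among the test wires of its last history, choose one, $\phi$, that evaluates to $1$ at $v^*$. Put $e_2(\omega)=\Pr(\phi=0\mid\omega)$.

The third extension reads $\phi$. If $\phi=0$, it descends through the circuit as in [11]. At a gate whose value disagrees with its value at $v^*$, it reads the arguments and moves to one that also disagrees. With probability one, it reaches an input $T_j\ne v_j^*$ with $j\in V$, and it names that declaration. Thus $e_2(\omega)$ is the conditional probability that this extension names a false declaration.

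Suppose $e_2(\omega)<1$. By (9), $\phi=\phi_\mu$ for some $\mu$. Define $x\in[0,1]^n$ by

$$x_j=v_j^*\quad(j\in V),\qquad x_j=E(T_j\mid\omega,\ \phi=1)\quad(j\in S).$$

By (10) and the choice of $\phi$,

$$Mx-b=\sum_{j\in S}M_jx_j-\operatorname{res}(v^*)\in C_\mu-C_\mu=\Pi.$$

No pivot of the last round is heavy. Hence every heavy $j$ with $x_j\ne\chi_j^J$ lies in $S$, and has $M_j\in\Pi$. This shows that $\Pi$ covers $x$.

The pivots are distinct and light. Each has $x_j=1-v_j$, and so $|x_j-\hat x_j^J|\ge\frac12$. Lemma 11 now gives $\Pi\subseteq\kappa D(x,\hat x^J)$. By Lemma 7, $\Psi(x)\ge\pi(x)>g'$. Consequently

$$\sum_{j\in S}\psi_j(\bar x_j^\omega)\ge(1-e_2(\omega))\max(0,g'-Y)\ge\max(0,g'-Y)-g\,e_2(\omega).\tag{12}$$

This also holds when $e_2(\omega)=1$. Adding (11) and (12) yields

$$\Psi(\bar x^\omega)\ge g'-g\,e_1(\omega)-g\,e_2(\omega).$$

Finally, put $e_1=0$ and $e_2=0$ on paths where they have not been defined. Each has mean at most $\epsilon/6$, and $\Psi\ge0$ on paths of type III. Averaging over all paths gives

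$$\Psi(\bar x)\ge g'-3\cdot\frac\epsilon6\,g=(1-\epsilon)g.\qquad\square$$

## 7 Restoring the continuous and fixed charge variables

We return to the notation of Sect. 3.

*Proof of Theorem 3* Choose one of the $\Phi$ faces. Among the coordinates that it does not fix, choose a set $B$ whose columns in $M$ are linearly independent. There are at most $\Phi(n'+1)^k$ choices in all. Let $\Delta$ be the absolute determinant of a nonsingular square submatrix of these columns of order $|B|$, with $\Delta=1$ if $B=\emptyset$. A point of the face that is binary outside $B$ has all coordinates in $\Delta^{-1}\mathbb Z$.

Choose $O(1+\log\Delta)$ positive integers $\lambda_l$ with sum $\Delta$ whose subset sums are all the integers from $0$ to $\Delta$. Successive powers of two and one remainder suffice. Substitute

$$w_j=\Delta^{-1}\sum_l\lambda_lT_{jl}\quad(j\in B),\qquad w_j=T_j\quad(j\notin B\text{ and }j\text{ not fixed}).$$

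After clearing denominators, we obtain a polytope $F$ in the variables $T$, with $k$ equations and encoding length $\ell^{O(1)}$. The affine map $T\mapsto w(T)$ takes $F$ onto the face. Apply Proposition 5, and form the polytope

$$\{(w(T),\delta):T\in F_\epsilon,\ \ x\le\delta\le e,\ \ \delta_j=1\ \ \forall j\in B\cap N\}.\tag{13}$$

Discard the choices for which the face or (13) is empty. Let $P$ be the convex hull of the union of the remaining polytopes. Balas' disjunctive formulation [1] of $P$ has size polynomial in the total size of their formulations.

Each polytope (13) lies in $L$, so $P\subseteq L$. For binary $\delta$, the condition $x\le\delta$ defines a face of $W$. Hence $H$ is generated by points $(w,\delta)$ in which $\delta$ is binary and $w$ is a vertex of one of the given faces. Such a point lies in (13) when $B$ is the set of fractional coordinates of $w$. Thus $H\subseteq P$.

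It remains to prove (4) on (13). Write

$$\alpha^Tw(T)+\sum_{j\in B\cap N}\gamma_j+\sum_{j\in N\setminus B}\gamma_jx_j=a^TT+a_0.$$

Let $\gamma'$ equal $\gamma_j$ on the variables $T_j$ with $j\in N\setminus B$, and zero on the other variables. Define $\beta_0,\beta_1$ from $(a,\gamma')$.

Any $T\in F$ gives a point of $L$ when we take $\delta_j=1$ on $B\cap N$ and $\delta_j=x_j$ elsewhere. Rounding this $\delta$ up gives a point of $H$, at an extra cost of at most the sum of $\gamma'$ over the fractional coordinates of $T$. Therefore $\beta_0+a_0\ge\beta_L$ and $\beta_1+a_0\ge\beta_H$. On (13), Proposition 5 gives

$$\alpha^Tw+(1+\epsilon)\gamma^T\delta\ge a^TT+a_0+\epsilon(\gamma')^TT\ge(1-\epsilon)\beta_H+\epsilon\beta_L.\qquad\square$$

*Proof of Theorem 1* Divide the multipliers of row $i$ by $U_i$. By (2), $R_I$ becomes a union of $4^k$ faces of a polytope with $k$ equations in the unit cube. Apply Theorem 3. □

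*Proof of Corollary 2* Let $\gamma\in[0,1]^n$. The minimum $\beta_L$ is attained with $\delta=x$ at a vertex of one of the $4^k$ faces. At most $k$ of the $x_j$ are fractional there. Rounding $\delta$ up shows that $\beta_H-\beta_L\le k$.

Fix $(w,\delta)\in P$. The polytope $\{\delta':(w,\delta')\in H\}$ contains $e$. Duality and (4) give

$$\min\{\gamma^T\delta':(w,\delta')\in H\}=\sup_\alpha\,\big(\beta_H(\alpha,\gamma)-\alpha^Tw\big)\le(1+\epsilon)\gamma^T\delta+k\epsilon .$$

By the minimax theorem, a single $\delta'$ satisfies $\gamma^T(\delta'-(1+\epsilon)\delta)\le k\epsilon$ for all $\gamma\in[0,1]^n$. This is the assertion. □

## 8 A lower bound

We use the following result of Kothari et al. [12, Corollary 1.3]. For every $\tau'>0$ there is a $\sigma'>0$ such that linear relaxations of maximum cut on $r$ nodes need at least $2^{r^{\sigma'}}$ inequalities to have integrality gap below $2-\tau'$. Here the feasible region may use additional variables, but must not depend on the graph.

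*Proof of Theorem 4* Let $x$ consist of $x_1$, a variable $u_i$ for each of $r$ nodes, and four variables $X_{ij}^{00},X_{ij}^{01},X_{ij}^{10},X_{ij}^{11}$ for each pair $i<j$. Thus $n=\Theta(r^2)$. Consider the equations

$$X_{ij}^{00}+X_{ij}^{01}+X_{ij}^{10}+X_{ij}^{11}=1,\qquad X_{ij}^{10}+X_{ij}^{11}=u_i,\qquad X_{ij}^{01}+X_{ij}^{11}=u_j.\tag{14}$$

Number them, and let $\rho_s(x)$ be the left side of equation $s$ minus its right side. Define row 1 by

$$c_1+\sum_jq_{1j}x_j=\sum_s4^s\rho_s(x).$$

For binary $x$, each $\rho_s(x)$ is an integer of absolute value at most three. The sum therefore vanishes only if (14) holds.

Let $L'$ be the face of $L$ on which $x_1=y_1^0=y_1^1=z_1=0$ and $\delta=x$. Then $H\cap L'$ is the convex hull of the binary solutions of (14), which encode the cuts. Let $P'$ consist of the points of $P\cap L'$ that satisfy (14). It contains all the cuts, and it is obtained from $P$ by adding equations.

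By the hypothesis on $P$ and separation, each point of $P'$ has the form

$$\tau p^H+(1-\tau)p^L+(0,d),\qquad p^H\in H,\quad p^L\in L,\quad d\ge0.$$

Membership in $L'$ forces $d=0$ and $p^H,p^L\in L'$. Hence $p^H$ satisfies (14), and so $p^L$ does too.

Take any graph on the $r$ nodes, with maximum cut value $\mathrm{OPT}$. Sum $X_{ij}^{01}+X_{ij}^{10}$ over its edges. The sum is at most $\mathrm{OPT}$ at $p^H$. At $p^L$ it is at most the number of edges, which is at most $2\,\mathrm{OPT}$. Thus $P'$ has integrality gap at most $2-\tau$. The cited result with $\tau'=\tau/2$ completes the proof. □

The formulation of Theorem 1 is polynomial only for fixed $k$ and $\epsilon$. It is far too large for direct use in a branch-and-cut code, and it does not provide a list of facets in the original variables. Theorem 4 shows that the tolerance on $\gamma$ is necessary. We do not know whether the term $\epsilon(\beta_H-\beta_L)$ in (4) can be removed at polynomial size.

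## References

1. Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl. Math. **89**, 3–44 (1998)
2. Bazzi, A., Fiorini, S., Huang, S., Svensson, O.: Small extended formulation for knapsack cover inequalities from monotone circuits. arXiv:1609.03737 (2016)
3. Bienstock, D.: Approximate formulations for 0-1 knapsack sets. Oper. Res. Lett. **36**, 317–320 (2008)
4. Bienstock, D., McClosky, B.: Tightening simple mixed-integer sets with guaranteed bounds. Math. Program. **133**, 337–363 (2012)
5. Bienstock, D., Zuckerberg, M.: Subset algebra lift operators for 0-1 integer programming. SIAM J. Optim. **15**, 63–95 (2004)
6. Dong, H., Linderoth, J.: On valid inequalities for quadratic programming with continuous variables and binary indicators. In: Integer Programming and Combinatorial Optimization. Springer, Berlin (2013)
7. Feige, U., Raghavan, P., Peleg, D., Upfal, E.: Computing with noisy information. SIAM J. Comput. **23**, 1001–1018 (1994)
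8. Fiorini, S., Huynh, T., Weltge, S.: Strengthening convex relaxations of 0/1-sets using Boolean formulas. arXiv:1711.01358 (2017)
9. Frieze, A.M., Clarke, M.R.B.: Approximation algorithms for the m-dimensional 0-1 knapsack problem: worst-case and probabilistic analyses. Eur. J. Oper. Res. **15**, 100–109 (1984)
10. Giannessi, F., Tomasin, E.: Nonconvex quadratic programs, linear complementarity problems, and integer linear programs. In: Lecture Notes in Computer Science, vol. 3, pp. 437–449. Springer, Berlin (1973)
11. Karchmer, M., Wigderson, A.: Monotone circuits for connectivity require super-logarithmic depth. SIAM J. Discrete Math. **3**, 255–265 (1990)
12. Kothari, P.K., Meka, R., Raghavendra, P.: Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. arXiv:1610.02704 (2016)
13. Lin, T.C., Vandenbussche, D.: Box-constrained quadratic programs with fixed charge variables. J. Glob. Optim. **41**, 75–102 (2008)
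14. Newman, I.: Private vs. common random bits in communication complexity. Inf. Process. Lett. **39**, 67–71 (1991)
15. Nisan, N.: The communication complexity of threshold gates. In: Combinatorics, Paul Erdős is Eighty, vol. 1, pp. 301–315 (1993)
16. Padberg, M.W., Van Roy, T.J., Wolsey, L.A.: Valid linear inequalities for fixed charge problems. Oper. Res. **33**, 842–861 (1985)
17. Pritchard, D.: An LP with integrality gap 1+ε for multidimensional knapsack. arXiv:1005.3324 (2010)
18. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. **3**, 411–430 (1990)
19. Vandenbussche, D., Nemhauser, G.: A polyhedral study of nonconvex quadratic programs with box constraints. Math. Program. **102**, 531–557 (2005)
20. Wegener, I.: The Complexity of Boolean Functions. Wiley–Teubner (1987)
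21. Wegman, M.N., Carter, J.L.: New hash functions and their use in authentication and set equality. J. Comput. Syst. Sci. **22**, 265–279 (1981)
22. Xu, T., Fattahi, S., Gómez, A., Küçükyavuz, S.: Coordinate optimality reformulation for mixed-integer convex programs with indicators. arXiv:2608.01385 (2026)
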